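\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asmp}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{An $\tilde O(\epsilon^{-7/4})$ algorithm for approximate Fritz John points\\ under a fixed number of nonconvex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\epsilon$-stationary point of a function that is bounded below and has Lipschitz gradient and Hessian can be found with $\tilde O(\epsilon^{-7/4})$ gradient evaluations. We prove the same bound, for $\epsilon$-approximate Fritz John points, under any fixed number $m$ of nonconvex equality and inequality constraints. We assume a nearly feasible starting point, and bounded functions with bounded derivatives and Lipschitz Hessians near a level set. No constraint qualification is needed. The algorithm is deterministic, and its evaluation count does not depend on the dimension. If $m$ is not fixed, then for every $\nu>0$ we obtain $\epsilon^{-7/4-\nu}$ times a polynomial in $m$. The main subroutine carries two devices of the linear-time algorithm of Jiang and Li for the generalized trust region subproblem, cuts from negative curvature and rank reduction, over to quadratic systems for which the S-lemma fails.
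\end{abstract}

\noindent\textbf{Key words.} nonconvex constraints, generalized trust region subproblem, Fritz John points, first-order complexity, linear time complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 90C26, 90C30, 90C20, 90C60

\section{Introduction}
This paper studies the nonlinear program
\begin{align*}
{\rm(P)}\qquad \min\quad &f(x)\\
{\rm s.t.}\quad &h_i(x)\le0\ \ (i\in\mathcal I),\qquad h_i(x)=0\ \ (i\in\mathcal E),
\end{align*}
where $x\in\R^n$, the sets $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$, and all functions are smooth and possibly nonconvex. For $y\in\R^m$ put $v(y)=\sum_{i\in\mathcal I}\max\{y_i,0\}+\sum_{i\in\mathcal E}|y_i|$. We call $x$ an \emph{$\epsilon$-Fritz John point} if there is $\lambda=(\lambda_0,\dots,\lambda_m)$ with $\norm{\lambda}_1=1$ and $\lambda_i\ge0$ for $i\in\{0\}\cup\mathcal I$ such that
\begin{equation}\label{eq:FJ}
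\Big\|\lambda_0\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla h_i(x)\Big\|\le\epsilon,\qquad
v(h(x))\le\epsilon,\qquad
\sum_{i\in\mathcal I}\lambda_i|h_i(x)|\le\epsilon .
\end{equation}
Every local minimizer satisfies \eqref{eq:FJ} with $\epsilon=0$, however degenerate the constraints are.

When $f$ is quadratic and there is one quadratic inequality, (P) is the generalized trust region subproblem (GTRS). Hazan and Koren \cite{HK} solved the case of a ball constraint to accuracy $\epsilon$ in time $\tilde O(N/\sqrt\epsilon)$, where $N\ge n$ bounds the number of nonzero entries of the data. Jiang and Li \cite{JL} did the same for an indefinite constraint, provided that some convex combination of the two Hessians is positive definite. Sharper bounds followed in \cite{WK,WLK}. All of these algorithms rest on the hidden convexity expressed by the S-lemma \cite{PT}. It is lost when a further constraint is added, an extension that Jiang and Li name as future work.

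An important use of such solvers is to speed up general nonconvex optimization. Without constraints this has been achieved. Treating quadratic models at the square-root rate lowers the cost of finding an $\epsilon$-stationary point from $O(\epsilon^{-2})$ to $\tilde O(\epsilon^{-7/4})$ gradients or Hessian-vector products \cite{AABHM,CDHS,ROW}. Gradients alone suffice \cite{guilty}, the logarithm can be removed \cite{LiLin}, and deterministic first-order methods need $\Omega(\epsilon^{-12/7})$ evaluations \cite{lower}.

With general constraints, Cartis, Gould and Toint \cite{CGT} reach conditions of the type \eqref{eq:FJ} in $O(\epsilon^{-2})$ first-order evaluations. The recent methods in \cite{LM,ZLLX} have the same exponent. Hinder and Ye \cite{HY} need $O(\epsilon^{-7/4})$ iterations, but each iteration solves a full trust region subproblem. The rate $\tilde O(\epsilon^{-7/4})$ is known for bound constraints \cite{OW} and on Riemannian manifolds \cite{CB}. Su et al.\ \cite{Su} state as an open question whether it can be attained for general constrained problems. The later preprint \cite{LUR} announces the unconstrained rates for inequality constraints by means of local unconstrained reformulations; we return to it in Section \ref{sec:main}.

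We show that, for a fixed number of constraints, the rate is attained without any regularity of the constraints. Suppose that the starting point is nearly feasible, and that near a level set the functions and their first two derivatives are bounded and the Hessians are Lipschitz (Assumption \ref{asmp}). Then Algorithm \ref{alg:main} finds an $\epsilon$-Fritz John point with
\[
O\big(\epsilon^{-7/4}\log^{m+12}(1/\epsilon)\big)
\]
evaluations of the functions and their gradients. Another choice of parameters gives $\epsilon^{-7/4-\nu}$ times a polynomial in $m$, for any fixed $\nu>0$.

Two obstacles arise. First, negative curvature of the Lagrangian need not lead to descent. In polar coordinates on $\R^2$, let $g_j(s)=\norm{s}^2(\cos(2\theta-2\pi j/3)-1/4)$ for $j=1,2,3$. Every convex combination of these quadratic forms has a negative eigenvalue, and yet the origin is the unique minimizer of $\max_jg_j$. Examples of this kind are classical (see \cite{Ani}), and the S-lemma excludes them for two forms. Second, at degenerate points the multiplier can change arbitrarily fast. The Hessian of the Lagrangian changes with it, so a linear system solved for one multiplier may be useless for the next.

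For the first obstacle we attach to the iterate $x$ a small matrix $\Sigma\succeq0$, and we replace the value $g(x)$ of each function $g$ in (P) by
\begin{equation}\label{eq:lift}
g(x)+\tfrac12\nabla^2g(x)\bullet\Sigma .
\end{equation}
A direction of negative curvature is stored in $\Sigma$ instead of being followed. Rank reduction then turns all but $m+1$ of the stored directions into actual steps. New directions are orthogonal to the stored ones, so the correction in \eqref{eq:lift} stays below $\epsilon$ during the whole run. For the second obstacle we measure progress by a log-partition function over the multipliers. It supplies an ellipsoid of multipliers, and negative curvature at any point of this ellipsoid counts as progress. If we meet no negative curvature, one subspace of polylogarithmic dimension solves the linear systems for all multipliers near the center. The remaining nonconvex search takes place in that subspace and needs no evaluations.

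Several ingredients come from earlier work. Cutting the multiplier set by a vector of negative curvature is the idea of the subroutine \textsc{PsdPencil} in \cite{JL}. The rank reduction is a variant of those in \cite{Pataki,SZ}. The log-partition function is familiar from the entropic barrier \cite{BE}, and our cuts are analyzed as in the center of gravity method. Spanning Taylor coefficients is standard for parametric linear equations \cite{CDS}. Assuming convexity until a computation refutes it is taken from \cite{guilty,ROW}, and the moving target for the objective is taken from \cite{CGT}.

Section \ref{sec:pre} contains the assumption, three basic lemmas and the potential function. Section \ref{sec:sub} develops the subroutines, which deal with quadratic functions only. Section \ref{sec:main} presents the main algorithm and theorem, and Section \ref{sec:con} concludes.

\textbf{Notations.}
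We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $A\bullet B={\rm tr}(AB)$, and $e_i$ for the $i$th coordinate vector. The orthogonal projector onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$. The symbol $\tilde O$ hides logarithmic factors. We set $p=m+1$ and index vectors of $\R^p$ by $0,\dots,m$. For a family $q_0,\dots,q_m$ of functions or matrices, $q_\lambda=\sum_i\lambda_iq_i$. Arithmetic is exact and includes square roots, exponentials and logarithms.

\section{Preliminary results}\label{sec:pre}
\subsection{The assumption and three lemmas}
An \emph{evaluation} returns the values and gradients of $f,h_1,\dots,h_m$ at one point. Given the starting point $x_0$, let
\[
\mathcal L=\{x: f(x)\le f(x_0)+1,\ v(h(x))\le1\},\qquad
\mathcal X=\{x+s: x\in\mathcal L,\ \norm{s}\le1\}.
\]

\begin{asmp}\label{asmp}
A number $\phi\ge1$ is given such that each $g\in\{f,h_1,\dots,h_m\}$ is twice continuously differentiable and satisfies, for all $x,x'\in\mathcal X$,
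\[
\max\{|g(x)|,\norm{\nabla g(x)},\norm{\nabla^2g(x)}\}\le\phi,\qquad
\norm{\nabla^2g(x)-\nabla^2g(x')}\le\phi\norm{x-x'}.
\]
\end{asmp}

Such a $\phi$ exists whenever the functions are $C^3$ and $\mathcal L$ is bounded. The feasible region itself may be unbounded. The first lemma collects known facts on log-concave distributions.

\begin{lem}[Section 5 of \cite{LV}]\label{lem:lc}
Linear images of log-concave distributions are log-concave. If a real random variable $Z$ is log-concave with mean $0$ and variance $1$, then its density is at most $1$, $\Pr(Z\ge0)\ge1/e$, and $\Pr(|Z|>t)\le e^{1-t}$ for all $t\ge0$.
\end{lem}

The tail bound gives $\E|Z|^j\le e\,j!$. Hence
\begin{equation}\label{eq:lc}
\Pr(Z\ge\tfrac1{10})>\tfrac14,\qquad
\E\exp(tZ)\le1+e\sum_{j\ge2}|t|^j\le\exp(6t^2)\quad\text{for }|t|\le\tfrac12 .
\end{equation}

The second lemma is a Chebyshev version of the capped conjugate gradient method of \cite{ROW}.

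\begin{lem}\label{lem:solve}
Let $H$ be symmetric with $\norm{H}\le1$, let $g$ be a vector, and let $0<\gamma\le1/4$ and $\zeta>0$. There is a deterministic procedure, denoted \textsc{Solve}, that returns either a unit vector $u$ with $u^THu\le-\gamma$, or a vector $w$ with
\[
\norm{(H+4\gamma I)w-g}\le\zeta,\qquad \norm{w}\le(\norm{g}+\zeta)/(3\gamma).
\]
It uses $O\big(\gamma^{-1/2}\log(2+\norm{g}/(\gamma\zeta))\big)$ multiplications by $H$ and vector operations.
\end{lem}
\begin{proof}
Let $A=H+4\gamma I\preceq2I$. A scaled Chebyshev polynomial $\chi$ of the stated degree has $\chi(0)=1$ and $|\chi|\norm{g}\le\zeta\sqrt\gamma$ on $[\gamma,2]$. Write $\chi(t)=1-t\chi_1(t)$ and compute $w=\chi_1(A)g$ and $\rho=g-Aw=\chi(A)g$. The component of $\rho$ in the eigenspaces of $A$ with eigenvalues at least $\gamma$ has norm at most $\zeta\sqrt\gamma$. Thus $\rho^TA\rho\le\gamma\norm{\rho}^2+2\gamma\zeta^2$.

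If $\norm{\rho}>\zeta$, this gives $\rho^TH\rho\le-\gamma\norm{\rho}^2$, and we return $\rho/\norm{\rho}$. If $w^THw<-\gamma\norm{w}^2$, we return $w/\norm{w}$. In the remaining case $3\gamma\norm{w}^2\le w^TAw\le\norm{w}(\norm{g}+\zeta)$, and we return $w$.
\end{proof}

From here to the end of Section \ref{sec:sub} we work with $p$ quadratic functions
\[
q_i(s)=q_i(0)+\nabla q_i(0)^Ts+\tfrac12s^TH_is,\qquad i=0,\dots,m,
\]
with symmetric $H_i$. A \emph{product} is the computation of $H_0w,\dots,H_mw$ for one vector $w$, and the matrices are accessed only through products. A matrix $\Sigma\succeq0$ is always stored as $YY^T$, where $Y$ has ${\rm rank}\,\Sigma$ columns.

\begin{lem}\label{lem:rank}
Let $s\in\R^n$ and $0\preceq\Sigma\preceq r^2I$ with ${\rm rank}\,\Sigma\le p+j$. There is a procedure, denoted \textsc{Reduce}, that uses at most $j$ products and returns $s^+$ and $0\preceq\Sigma^+\preceq\Sigma$ such that ${\rm rank}\,\Sigma^+\le p$, $\norm{s^+-s}\le jr$ and
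\[
q_i(s^+)+\tfrac12H_i\bullet\Sigma^+=q_i(s)+\tfrac12H_i\bullet\Sigma,\qquad i=0,\dots,m.
\]
\end{lem}
\begin{proof}
If $Y$ has more than $p$ columns, there is a unit vector $b$ with $\nabla q_i(s)^TYb=0$ for all $i$. Put $d=Yb$. Then $\norm{d}\le r$ and $q_i(s+d)=q_i(s)+\frac12H_i\bullet dd^T$. The matrix $\Sigma-dd^T=Y(I-bb^T)Y^T$ is positive semidefinite and has smaller rank. Replace $(s,\Sigma)$ by $(s+d,\Sigma-dd^T)$ and repeat.
\end{proof}

\subsection{A potential function for quadratic systems}
We assume the normalization
\begin{equation}\label{eq:normal}
|q_\lambda(0)|\le1,\quad\norm{\nabla q_\lambda(0)}\le1,\quad\norm{H_\lambda}\le1\qquad\text{for all }\lambda\in[-1,1]^p.
\end{equation}
The multipliers range over the box $\Lambda=\{\lambda\in[-1,1]^p:\lambda_i\ge0\text{ for }i\in\{0\}\cup\mathcal I\}$. Its support function is
\[
\sigma(y)=\max_{\lambda\in\Lambda}\lambda^Ty=\max\{y_0,0\}+v(y_1,\dots,y_m).
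\]
The quantity that we try to decrease is
\[
\Phi(s,\Sigma)=\max_{\lambda\in\Lambda}\big\{q_\lambda(s)+\tfrac12H_\lambda\bullet\Sigma\big\}.
\]

There are three free parameters: a radius $r\in(0,1)$, a ratio $\omega\in(0,1/2]$ and an integer $k\ge1$. They determine
\begin{equation}\label{eq:par}
\ell=1+3p\log\frac1r,\quad
\delta=\frac{\omega}{600p},\quad
K=\Big\lceil\frac{2(\ell+1)}{\delta^2}\Big\rceil,\quad
\beta=4K^3r^3,\quad
\gamma=8K^3r .
\end{equation}
We require
\begin{equation}\label{eq:req}
\omega^k\le r^4,\qquad 32K^3r\le1 .
\end{equation}
It follows that $\beta=\gamma r^2/2$, $8r\le\gamma\le1/4$ and $K\ge\max\{100,p,\ell+4\}$. For fixed $m$, the numbers $r$ and $\gamma$ will be of order $\sqrt\epsilon$ and $\beta$ will be of order $\epsilon^{3/2}$, up to logarithms.

A \emph{state} is a triple $(s,\Sigma,U)$ in which $\norm{s}\le Kr$, $0\preceq\Sigma\preceq r^2I$, ${\rm rank}\,\Sigma\le p$, and $U$ is an orthonormal set of at most $K$ vectors orthogonal to the range of $\Sigma$. To a state we attach the concave function
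\[
D(\lambda)=q_\lambda(s)+\tfrac12H_\lambda\bullet\Sigma+\frac{r^2}2\sum_{u\in U}\min\{0,u^TH_\lambda u\}.
\]
By \eqref{eq:normal},
\begin{equation}\label{eq:Dq}
|D(\lambda)-q_\lambda(s)|\le Kr^2\quad\text{and}\quad|D(\lambda)|\le3\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
By linear programming duality,
\begin{equation}\label{eq:lp}
\psi:=\max_{\lambda\in\Lambda}D(\lambda)=\min_{\tau\in[0,r^2]^U}\Phi\Big(s,\ \Sigma+\sum_{u\in U}\tau_uuu^T\Big).
\end{equation}
The \emph{potential} of the state is
\[
\Psi=\beta\log\Big(\frac1{{\rm vol}\,\Lambda}\int_\Lambda e^{D(\lambda)/\beta}\,d\lambda\Big).
\]

Let $\pi$ be the log-concave distribution on $\Lambda$ with density $e^{(D-\Psi)/\beta}/{\rm vol}\,\Lambda$. A \emph{frame} is a pair $(\bar\lambda,T)$, with $T$ an invertible $p\times p$ matrix, such that under $\pi$ the vector $T^{-1}(\lambda-\bar\lambda)$ has mean of norm at most $\delta/2$ and covariance between $I$ and $2I$. The mean of $\pi$ and a square root of its covariance form a frame; the slack allows them to be computed inexactly. Given a frame, we call a multiplier \emph{central} if it equals $\bar\lambda+T\xi$ with $\norm{\xi}\le1/20$.

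\begin{lem}\label{lem:pot}
Fix a state and a frame.
\begin{enumerate}
\item[\rm(i)] $\psi-\ell\beta\le\Psi\le\psi$.
\item[\rm(ii)] Every central $\lambda$ belongs to $\Lambda$ and satisfies $D(\lambda)\ge\Psi-2\beta$.
\item[\rm(iii)] If $u$ is a unit vector with $u^TH_\lambda u\le-\gamma$ for some central $\lambda$, then adding $u$ to $U$ decreases $\Psi$ by at least $\beta/7$.
\item[\rm(iv)] Let $y=q(s+d)-q(s)$ and $a=\norm{T^Ty}$. If $a\le\beta/3$, then replacing $s$ by $s+d$ gives a potential
\[
\Psi^+\le\Psi+\bar\lambda^Ty+\delta a/2+12a^2/\beta .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) The upper bound is clear. Shrink $\Lambda$ by the factor $\beta/6$ toward a maximizer of $D$. By concavity and \eqref{eq:Dq}, $D\ge\psi-\beta$ on the resulting set. Hence $\Psi\ge\psi-\beta-p\beta\log(6/\beta)$, and $\beta\ge6r^3$ gives the claim.

(ii) We first show that every closed half-space containing a central multiplier has $\pi$-measure greater than $1/4$. In the coordinates $\xi=T^{-1}(\lambda-\bar\lambda)$, such a half-space contains $\{b^T\xi\ge1/20\}$ for some unit vector $b$. The variable $b^T\xi$ is log-concave, with mean at least $-1/20$ and variance at least $1$. So the first bound in \eqref{eq:lc} applies.

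In particular, no hyperplane strictly separates a central $\lambda$ from $\Lambda$, and $\lambda\in\Lambda$. By concavity, the set $\{\mu:D(\mu)\le D(\lambda)\}$ contains a closed half-space through $\lambda$. Its measure is at most $e^{(D(\lambda)-\Psi)/\beta}$, so $D(\lambda)\ge\Psi-\beta\log4$.

(iii) The function $D$ increases nowhere. It drops by at least $\gamma r^2/2=\beta$ on the half-space $\{\mu:u^TH_\mu u\le-\gamma\}$, which contains $\lambda$. The integral in $\Psi$ is therefore multiplied by at most $1-(1-1/e)/4\le e^{-1/7}$.

(iv) We have $\Psi^+-\Psi=\beta\log\E_\pi\exp(\lambda^Ty/\beta)$. Under $\pi$, the variable $\lambda^Ty$ has mean at most $\bar\lambda^Ty+\delta a/2$ and standard deviation at most $\sqrt2a\le\beta/2$. Apply the second bound in \eqref{eq:lc}.
\end{proof}

Since $\bar\lambda\pm T\xi\in\Lambda$ whenever $\norm{\xi}\le1/20$, we also obtain
\begin{equation}\label{eq:T}
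\norm{T\xi}_\infty\le20\norm{\xi}\qquad\text{for all }\xi\in\R^p.
\end{equation}

\section{Subroutines}\label{sec:sub}
Throughout this section \eqref{eq:normal} and \eqref{eq:req} are in force, and $\zeta=r^3$.

\subsection{Algorithm to compute one subspace for all nearby multipliers}
Fix a state and a frame. Let $\mathcal N$ be the span of the range of $\Sigma$, the set $U$ and the gradients $\nabla q_i(s)$. Then $\dim\mathcal N\le3K$. With $P=I-\Pi_{\mathcal N}$, define the following operators on $\mathcal N^\perp$:
\[
A=PH_{\bar\lambda}P+4\gamma I,\qquad B_i=PH_{Te_i}P .
\]
For $\lambda=\bar\lambda+T\xi$ we have $PH_\lambda P+4\gamma I=A+B_\xi$, and \eqref{eq:T} gives $\norm{B_\xi}\le20\norm{\xi}$. Algorithm \ref{alg:sub} computes the Taylor coefficients of $\xi\mapsto(A+B_\xi)^{-1}g$ up to degree $k$ for a short list of vectors $g$. It checks convexity only on the span of these coefficients. Below, $\alpha$ is a multi-index with $p$ entries and sum $|\alpha|$, and $w_{g,\alpha}=0$ if $\alpha$ has a negative entry.

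\begin{algorithm}[!ht]
\caption{Find negative curvature or a subspace for all nearby multipliers}\label{alg:sub}
\begin{algorithmic}[1]
\Require a state $(s,\Sigma,U)$ and a frame $(\bar\lambda,T)$
\Ensure a unit vector $u$ or a subspace $\mathcal V$ as in Theorem \ref{thm:sub}
\Function{Subspace}{$s,\Sigma,U,\bar\lambda,T$}
\State compute an orthonormal basis $\{b_j\}$ of $\mathcal N$
\For{each $g=PH_ib_j$ and each $|\alpha|\le k$, in order of increasing $|\alpha|$}
\State set $g_\alpha=g$ if $\alpha=0$, and $g_\alpha=-\sum_lB_lw_{g,\alpha-e_l}$ otherwise
\State apply \textsc{Solve} on $\mathcal N^\perp$ to $(PH_{\bar\lambda}P,g_\alpha,\gamma,\zeta)$
\State if it finds negative curvature $u$, \Return $u$; otherwise call its output $w_{g,\alpha}$
\EndFor
\State let $\mathcal W$ be the span of all $w_{g,\alpha}$
\For{each of the $2p$ multipliers $\lambda=\bar\lambda\pm Te_i/20$}
\State if some unit $u\in\mathcal W$ has $u^TH_\lambda u<-\gamma$, \Return $u$ \label{line:test}
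\EndFor
\State \Return $\mathcal V=\mathcal N+\mathcal W$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sub}
\textsc{Subspace} uses $O\big(k\binom{p+k}kK^2\gamma^{-1/2}\big)$ products and returns one of the following.
\begin{enumerate}
\item[\rm(a)] A unit vector $u\in\mathcal N^\perp$ with $u^TH_\lambda u\le-\gamma$ for some central $\lambda$.
\item[\rm(b)] A subspace $\mathcal V$ of dimension at most $6pK\binom{p+k}k$ with the following property. Let $\lambda=\bar\lambda+T\xi$ with $\norm{\xi}_1\le\omega/20$, let $d\in\mathcal V$ with $\norm{d}\le r$, and put $z=\nabla q_\lambda(s+d)+4\gamma d$. If $\norm{\Pi_{\mathcal V}z}\le\zeta$, then $\norm{z}\le\gamma r$.
\end{enumerate}
\end{thm}
\begin{proof}
\textit{Runtime:} There are at most $3pK\binom{p+k}k$ calls of \textsc{Solve}, which also gives the bound on $\dim\mathcal V$. Since $\norm{g}\le1$ and $\norm{B_l}\le20$, Lemma \ref{lem:solve} and induction give $\norm{g_\alpha}\le(20p/\gamma)^{|\alpha|}$. Each call therefore takes $O(\gamma^{-1/2}k\log(1/r))$ products, and $p\log(1/r)\le K$. One more product per basis vector gives the restrictions of all $H_i$ to $\mathcal V$. Line \ref{line:test} is then carried out by symmetric Gaussian elimination.

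\textit{Correctness:} A returned vector $u$ clearly satisfies (a). Suppose that $\mathcal V$ is returned. Since all tests in line \ref{line:test} were passed,
\[
|w^TB_iw|\le20\,w^T(H_{\bar\lambda}+\gamma I)w\qquad\text{for all }w\in\mathcal W.
\]
In particular the right-hand side is nonnegative. So $\norm{w}_A=(w^TAw)^{1/2}$ is a norm on $\mathcal W$, and for $\norm{\xi}_1\le\omega/20$ and $w,w'\in\mathcal W$ we have
\begin{equation}\label{eq:rel}
\norm{w}_A^2\ge3\gamma\norm{w}^2,\qquad |w^TB_\xi w'|\le\omega\norm{w}_A\norm{w'}_A .
\end{equation}

Fix such a $\xi$ and one of the vectors $g$. Let $w_j=\sum_{|\alpha|=j}\xi^\alpha w_{g,\alpha}\in\mathcal W$. By construction,
\[
Aw_0=g+\rho_0,\qquad Aw_j=-B_\xi w_{j-1}+\rho_j\quad(1\le j\le k),
\]
where $\norm{\rho_j}\le\zeta\norm{\xi}_1^j\le\zeta(\omega/20)^j$. Taking inner products with $w_j$ and using \eqref{eq:rel} gives
\[
\norm{w_0}_A\le\frac{1+\zeta}{\sqrt{3\gamma}},\qquad
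\norm{w_j}_A\le\omega\norm{w_{j-1}}_A+\frac{\zeta(\omega/20)^j}{\sqrt{3\gamma}} .
\]
Hence $\norm{w_k}_A\le3\omega^k/\sqrt{3\gamma}$, and $\norm{w_k}\le\omega^k/\gamma\le\zeta$ by \eqref{eq:req}. Adding the equations for $w_0,\dots,w_k$, we get
\begin{equation}\label{eq:res}
\Big\|(A+B_\xi)\sum_{j=0}^kw_j-g\Big\|=\Big\|B_\xi w_k+\sum_{j=0}^k\rho_j\Big\|\le3\zeta .
\end{equation}

Now let $\lambda$, $d$ and $z$ be as in (b), and write $d=d_0+w$ with $d_0\in\mathcal N$ and $w\in\mathcal W$. Since $\nabla q_\lambda(s)\in\mathcal N$,
\[
Pz=PH_\lambda d_0+(A+B_\xi)w .
\]
The vector $PH_\lambda d_0$ is a linear combination of the vectors $PH_ib_j$. The absolute values of its coefficients sum to at most $p\sqrt{3K}\,r\le1$. So \eqref{eq:res} shows that $Pz=(A+B_\xi)\hat w+\rho$ for some $\hat w\in\mathcal W$ and $\norm{\rho}\le3\zeta$.

Suppose that $\norm{\Pi_{\mathcal V}z}\le\zeta$. By \eqref{eq:rel} and $\omega\le1/2$,
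\[
\tfrac32\gamma\norm{\hat w}^2\le\hat w^T(A+B_\xi)\hat w=\hat w^Tz-\hat w^T\rho\le4\zeta\norm{\hat w}.
\]
Finally, $\norm{A+B_\xi}\le2$ and $\norm{\Pi_{\mathcal N}z}\le\zeta$. Therefore
\[
\norm{z}\le4\zeta+\frac{16\zeta}{3\gamma}\le\frac{7r^3}\gamma\le\gamma r .\qedhere
\]
\end{proof}

\subsection{Descent within the subspace}
For $d\in\R^n$ let $y(d)=q(s+d)-q(s)$ and $a(d)=\norm{T^Ty(d)}$. Guided by Lemma \ref{lem:pot}(iv), we define
\[
Q(d)=\bar\lambda^Ty(d)+\frac{13}\beta a(d)^2+2\gamma\norm{d}^2,\qquad
\lambda(d)=\bar\lambda+\frac{26}\beta TT^Ty(d).
\]
The function $Q$ is a quartic polynomial, in general nonconvex, and
\begin{equation}\label{eq:gradQ}
\nabla Q(d)=\nabla q_{\lambda(d)}(s+d)+4\gamma d .
\end{equation}
Algorithm \ref{alg:step} applies gradient descent to $Q$ on $\mathcal V$. It works in the coordinates of an orthonormal basis of $\mathcal V$, in which all $q_i(s+\cdot)$ are already known.

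\begin{algorithm}[!ht]
\caption{Decrease the potential or find a stationary point}\label{alg:step}
\begin{algorithmic}[1]
\Require a state with $\norm{s}\le(K-1)r$, a frame, and $\mathcal V$ from Theorem \ref{thm:sub}(b)
\Ensure a step $d$ as in Theorem \ref{thm:step}
\Function{Step}{$s,\bar\lambda,T,\mathcal V$}
\State initialize $d=0$
\While{$a(d)<\delta\beta$ and $\bar\lambda^Ty(d)>-\beta$}
\State if $\norm{\Pi_{\mathcal V}\nabla Q(d)}\le\zeta$, \Return (``stationary'', $d$, $\lambda(d)$)
\State update $d\leftarrow d-10^{-5}\delta\beta\,\Pi_{\mathcal V}\nabla Q(d)$
\EndWhile
\State \Return (``move'', $d$)
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:step}
\textsc{Step} uses no products and stops after $O(\delta^{-1}r^{-6})$ iterations with $\norm{d}\le r$. Let $\Psi^+$ be the potential of $(s+d,\Sigma,U)$. If the output is ``move'', then $\Psi^+\le\Psi-\delta^2\beta/2$. If it is ``stationary'', then $\lambda=\lambda(d)$ is central and
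\[
\norm{\nabla q_\lambda(s+d)}\le3\gamma r,\qquad\lambda^Ty(d)\ge-\beta,\qquad\Psi^+\le\Psi+\beta .
\]
\end{thm}
\begin{proof}
\textit{Runtime:} We show by induction that every iterate satisfies
\begin{equation}\label{eq:inv}
Q(d)\le0,\qquad\norm{d}\le r,\qquad a(d)\le2\delta\beta .
\end{equation}
This is true for $d=0$. Suppose that $d$ satisfies \eqref{eq:inv} and the loop condition. Then $2\gamma\norm{d}^2<\beta$, which means $\norm{d}<r/2$. Also $\lambda(d)=\bar\lambda+T\xi$ with $\norm{\xi}_1\le26\sqrt p\,\delta\le\omega/20$. Thus $\lambda(d)$ is central, and \eqref{eq:gradQ} gives $\norm{\nabla Q(d)}\le3$. The next step has length at most $3\cdot10^{-5}\delta\beta\le r/2$.

On the ball $\norm{d}\le r$, the first and second derivatives of $T^Ty$ have norms at most $40$ and $20$, by \eqref{eq:normal} and \eqref{eq:T}. So $a\le2\delta\beta$ along the step, and there
\[
\norm{\nabla^2Q}\le2+\frac{26}\beta(40^2+20a)\le\frac{10^5}\beta .
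\]
The step therefore decreases $Q$ by at least $10^{-5}\delta\beta\zeta^2/2$, which proves \eqref{eq:inv}. As $Q>-\beta$ whenever the loop condition holds, the bound on the number of iterations follows.

\textit{Correctness:} By \eqref{eq:inv}, Lemma \ref{lem:pot}(iv) applies to the returned $d$. Together with $Q(d)\le0$ it gives
\begin{equation}\label{eq:dec}
\Psi^+-\Psi\le\delta a/2-a^2/\beta .
\end{equation}
If $a\ge\delta\beta$, this is at most $-\delta^2\beta/2$. If $\bar\lambda^Ty\le-\beta$, Lemma \ref{lem:pot}(iv) gives $\Psi^+-\Psi\le-\beta+49\delta^2\beta\le-\delta^2\beta/2$. This settles the output ``move''.

If the output is ``stationary'', we saw above that $\norm{d}<r/2$ and $\norm{\xi}_1\le\omega/20$. Theorem \ref{thm:sub}(b) gives $\norm{\nabla Q(d)}\le\gamma r$, and so $\norm{\nabla q_\lambda(s+d)}\le3\gamma r$ by \eqref{eq:gradQ}. Moreover $\lambda^Ty=\bar\lambda^Ty+26a^2/\beta\ge-\beta$. The last claim follows from \eqref{eq:dec}.
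\end{proof}

\subsection{Decrease or stationarity for quadratic systems}
Algorithm \ref{alg:local} combines the two subroutines with rank reduction. It takes the place of a GTRS solver. It keeps the square-root cost $\gamma^{-1/2}$ and needs neither a definite combination of the matrices nor an exact semidefinite relaxation. In exchange, it certifies stationarity and not global optimality.

\begin{algorithm}[!ht]
\caption{Decrease $\Phi$ or find a stationary pair}\label{alg:local}
\begin{algorithmic}[1]
\Require quadratics $q$ satisfying \eqref{eq:normal}, and $0\preceq\Sigma\preceq r^2I$ of rank at most $p$
\Ensure a pair $(s,\Sigma^+)$ or $(s,\lambda)$ as in Theorem \ref{thm:local}
\Function{Local}{$q,\Sigma$}
\State initialize $s=0$, $U=\emptyset$, $\Phi_0=\Phi(0,\Sigma)$
\While{$\psi>\Phi_0-\beta$}
\State compute a frame $(\bar\lambda,T)$ and invoke \Call{Subspace}{$s,\Sigma,U,\bar\lambda,T$}
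\If{it returns a vector $u$}
\State add $u$ to $U$
\Else
\State invoke \Call{Step}{$s,\bar\lambda,T,\mathcal V$} and update $s\leftarrow s+d$
\State if its output was ``stationary'', \Return $(s,\lambda)$ with the multiplier it returned
\EndIf
\EndWhile
\State find a minimizer $\tau$ in \eqref{eq:lp}
\State \Return \Call{Reduce}{$s,\Sigma+\sum_{u\in U}\tau_uuu^T$}
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:local}
Suppose that \eqref{eq:normal} and \eqref{eq:req} hold, $0\preceq\Sigma\preceq r^2I$ and ${\rm rank}\,\Sigma\le p$. Then \textsc{Local} uses $O\big(k\binom{p+k}kK^3\gamma^{-1/2}\big)$ products. It returns a vector $s$ with $\norm{s}\le2Kr$ and one of the following.
\begin{enumerate}
\item[\rm(a)] A matrix $0\preceq\Sigma^+\preceq r^2I$ of rank at most $p$ with $\Phi(s,\Sigma^+)\le\Phi_0-\beta$.
\item[\rm(b)] A multiplier $\lambda\in\Lambda$ with $\norm{\nabla q_\lambda(s)}\le3\gamma r$ and
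\[
\Phi_0-2Kr^2\le q_\lambda(s)\le\sigma(q(s))\le\Phi_0+2Kr^2 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
\textit{Runtime:} Initially $\Psi\le\psi=\Phi_0$. By Lemma \ref{lem:pot}(iii) and Theorem \ref{thm:step}, every iteration that does not return decreases $\Psi$ by at least $\delta^2\beta/2$. Whenever the loop condition holds, Lemma \ref{lem:pot}(i) therefore gives
\begin{equation}\label{eq:window}
\Phi_0-(\ell+1)\beta<\Psi\le\Phi_0 .
\end{equation}
By \eqref{eq:par}, at most $K$ iterations are started. Each one either moves $s$ by at most $r$, or adds to $U$ a unit vector orthogonal to $U$ and to the range of $\Sigma$. By induction, all triples that occur are states and \textsc{Step} receives valid input. The number of products now follows from Theorem \ref{thm:sub} and Lemma \ref{lem:rank}.

\textit{Correctness:} Suppose that the loop condition fails. By orthogonality, $\Sigma+\sum_u\tau_uuu^T\preceq r^2I$, and this matrix has rank at most $p+K$. Then \eqref{eq:lp} and Lemma \ref{lem:rank} give (a).

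Suppose instead that \textsc{Step} reports ``stationary''. Let $D$ and $\Psi$ belong to the state before the last update of $s$, and let $D^+$, $\psi^+$ and $\Psi^+$ belong to the state after it. Theorem \ref{thm:step}, Lemma \ref{lem:pot}(i)--(ii) and \eqref{eq:window} give
\[
\psi^+\le\Psi^++\ell\beta\le\Phi_0+(\ell+1)\beta,\qquad
D^+(\lambda)=D(\lambda)+\lambda^Ty\ge\Psi-3\beta\ge\Phi_0-(\ell+4)\beta .
\]
Since $(\ell+4)\beta\le Kr^2$, statement (b) follows from \eqref{eq:Dq}.
\end{proof}

\section{Main algorithm}\label{sec:main}
Algorithm \ref{alg:main} calls \textsc{Local} on quadratic models of $f-t,h_1,\dots,h_m$, where $t$ is a decreasing target value. The matrix $\Sigma$ is passed from each call to the next. We call symmetric matrices $H_0,\dots,H_m$ \emph{admissible at $x$} if
\[
\norm{H_0-\nabla^2f(x)}+\sum_{i=1}^m\norm{H_i-\nabla^2h_i(x)}\le r .
\]
The exact Hessians are admissible. The proof below shows how to obtain products with admissible matrices from gradients.

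\begin{algorithm}[!ht]
\caption{Find an $\epsilon$-Fritz John point of (P)}\label{alg:main}
\begin{algorithmic}[1]
\Require $\phi$ from Assumption \ref{asmp}, $\epsilon\in(0,1/2]$, and $x_0$ with $v(h(x_0))\le\epsilon/4$
\Ensure a pair satisfying \eqref{eq:FJ}
\Function{FritzJohn}{$f,h,x_0,\phi,\epsilon$}
\State divide $f$, $h$ and $\epsilon$ by $4p\phi$ \label{line:scale}
\State choose $r,\omega,k$ with $\omega^k\le r^4$ and $32K^3r\le\sqrt\epsilon$ \label{line:par}
\State initialize $\eta=\epsilon/4$, $x=x_0$, $\Sigma=0$
\Loop
\State let $H_0,\dots,H_m$ be admissible at $x$
\State set $\tilde f=f(x)+\frac12H_0\bullet\Sigma$, \ $\tilde h_i=h_i(x)+\frac12H_i\bullet\Sigma$, \ $t=\tilde f+v(\tilde h)-\eta$
\State set $c=(f-t,h_1,\dots,h_m)$ and $q_i(s)=c_i(x)+\nabla c_i(x)^Ts+\frac12s^TH_is$
\State invoke \Call{Local}{$q,\Sigma$}
\State if it returns $(s,\lambda)$, \Return $(x+s,\ \lambda/\norm{\lambda}_1)$
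\State otherwise update $x\leftarrow x+s$, $\Sigma\leftarrow\Sigma^+$
\EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{asmp} holds, $0<\epsilon\le1/2$ and $v(h(x_0))\le\epsilon/4$. Then the deterministic Algorithm \ref{alg:main} returns an $\epsilon$-Fritz John point $x\in\mathcal L$ of {\rm(P)} with its multiplier. Its parameters can be chosen to give either of the following bounds, neither of which depends on $n$.
\begin{enumerate}
\item[\rm(i)] The number of evaluations is at most
\[
C_m\Big(\frac\phi\epsilon\Big)^{7/4}\log^{m+12}\frac\phi\epsilon ,
\]
where $C_m$ depends only on $m$.
\item[\rm(ii)] For any given $\nu\in(0,1)$, the number of evaluations is at most
\[
C_\nu(m+1)^{O(1/\nu)}\Big(\frac\phi\epsilon\Big)^{7/4+\nu},
\]
where $C_\nu$ depends only on $\nu$.
\end{enumerate}
If $m$ is fixed and Hessian-vector products are available and counted as evaluations, then {\rm(i)} is achieved with $\tilde O(n(\phi/\epsilon)^{7/4})+(\phi/\epsilon)^{O(1)}$ further arithmetic operations. The exponent in the last term depends on $m$.
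\end{thm}
\begin{proof}
We work with the data as scaled in line \ref{line:scale}. Each bound in Assumption \ref{asmp}, summed over the $p$ functions, is then at most $1/4$. The original set $\mathcal L$ contains every $x$ with $f(x)\le f(x_0)+\epsilon$ and $v(h(x))\le\epsilon$. Line \ref{line:par} implies \eqref{eq:req} and
\begin{equation}\label{eq:small}
K^3r^2\le\epsilon/1024,\qquad 3Kr^2\le\eta/3 .
\end{equation}

\textit{Correctness:} We claim that at every call of \textsc{Local}, whichever admissible matrices are used,
\begin{equation}\label{eq:outer}
x\in\mathcal L,\qquad v(\tilde h)\le\eta,\qquad t\le f(x_0).
\end{equation}
This holds at the first call. Suppose that it holds at some call. Then $\tilde f-t=\eta-v(\tilde h)\in[0,\eta]$, so $\Phi_0=\eta$. Also $|f(x)-t|\le\eta+Kr^2\le1/2$, so \eqref{eq:normal} holds and Theorem \ref{thm:local} applies. Put $R=2Kr\le1$. The segment from $x$ to $x+s$ lies in $\mathcal X$, and Taylor's theorem gives, for all $\mu\in\Lambda$,
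\begin{align}
|c_\mu(x+s)-q_\mu(s)|&\le R^3/6+rR^2/2\le Kr^2,\label{eq:tay0}\\
\norm{\nabla c_\mu(x+s)-\nabla q_\mu(s)}&\le R^2/2+rR\le K^3r^2.\label{eq:tay1}
\end{align}
In both cases of Theorem \ref{thm:local} we have $\sigma(q(s))\le\eta+2Kr^2$. Hence
\begin{equation}\label{eq:up}
\sigma(c(x+s))\le4\eta/3\le\epsilon .
\end{equation}
This shows that $v(h(x+s))\le\epsilon$ and $f(x+s)\le t+\epsilon$, so $x+s\in\mathcal L$.

Consider case (a). Let $H_i^+$, $\tilde f^+$, $\tilde h^+$ and $t^+$ be the quantities of the next iteration. For $\mu\in\Lambda$ we have $\norm{H^+_\mu-H_\mu}\le R+2r$, and ${\rm tr}\,\Sigma^+\le pr^2$. So $\mu^T(\tilde f^+-t,\tilde h^+)$ differs from $q_\mu(s)+\frac12H_\mu\bullet\Sigma^+$ by at most
\[
\frac{R^3}6+\frac{rR^2}2+\frac{(R+2r)pr^2}2\le2K^3r^3=\frac\beta2 .
\]
Maximizing over $\mu$ gives
\[
\max\{\tilde f^+-t,0\}+v(\tilde h^+)\le\eta-\beta/2 .
\]
Thus $v(\tilde h^+)\le\eta$ and $t^+\le t-\beta/2$, which proves \eqref{eq:outer}. Since $|t|\le|f(x)|+1/2\le1$, case (b) occurs after $O(1/\beta)$ calls.

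Consider case (b), and let $\bar c=c(x+s)$. By \eqref{eq:small} and \eqref{eq:tay0}, $\lambda^T\bar c\ge2\eta/3$. In particular $\lambda\ne0$. As $\lambda/\norm{\lambda}_\infty\in\Lambda$, we have $\lambda^T\bar c\le\norm{\lambda}_\infty\sigma(\bar c)$. So \eqref{eq:up} gives $\norm{\lambda}_1\ge\norm{\lambda}_\infty\ge1/2$. By \eqref{eq:tay1} and \eqref{eq:small},
\[
\norm{\nabla c_\lambda(x+s)}\le3\gamma r+K^3r^2=25K^3r^2\le\epsilon/2 .
\]
The difference $\sigma(\bar c)-\lambda^T\bar c$ is at most $2\eta/3$. It is a sum of $p$ nonnegative terms, and the term of an index $i\in\mathcal I$ with $\bar c_i<0$ equals $\lambda_i|\bar c_i|$. The sum of $\lambda_i|\bar c_i|$ over the other indices in $\mathcal I$ is at most $\sigma(\bar c)$. Therefore $\sum_{i\in\mathcal I}\lambda_i|\bar c_i|\le2\eta=\epsilon/2$. Dividing by $\norm{\lambda}_1$ gives \eqref{eq:FJ}, and these conditions are unaffected by the scaling.

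\textit{Runtime:} By Theorem \ref{thm:local} and \eqref{eq:par}, the total number of products is
\begin{equation}\label{eq:total}
O\Big(k\binom{p+k}k\frac{K^3}{\beta\sqrt\gamma}\Big)=O\Big(\frac k{K^{3/2}}\binom{p+k}kr^{-7/2}\Big).
\end{equation}
For (i), take $\omega=1/2$ and $k=\lceil4\log_2(1/r)\rceil$. Then $k\le K=O(p^3\log(1/r))$. Line \ref{line:par} is satisfied by
\[
r=\frac{\sqrt\epsilon}{Cp^9\log^3(p/\epsilon)}
\]
with a large absolute constant $C$. Since $\binom{p+k}k\le(k+1)^p$, the bound \eqref{eq:total} is $O(\epsilon^{-7/4}\log^{p+21/2}(1/\epsilon))$ for fixed $p$.

For (ii), take $k=27+\lceil48/\nu\rceil$ and $\omega=\min\{1/2,r^{4/k}\}$. Then $K=O(p^3r^{-8/k}\log(1/r))=O(kp^3r^{-9/k})$. Line \ref{line:par} is satisfied by
\[
r^{-1}=\big(Ck^3p^9\epsilon^{-1/2}\big)^{k/(k-27)} .
\]
Since $\binom{p+k}k\le(p+1)^k$ and $\frac74\cdot\frac k{k-27}\le\frac74+\nu$, the bound \eqref{eq:total} has the form stated in (ii). In both cases, undoing the scaling replaces $\epsilon$ by $\epsilon/(4p\phi)$.

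We next show that one evaluation suffices for each product. Let $J$ exceed the above bound on the number of products in one pass of the loop, and let $\theta=r/(p\sqrt J)$. During the pass, maintain an orthonormal basis $b_1,b_2,\dots$ of the span of the vectors multiplied so far. For each new $b_j$ compute
\[
g_{ij}=\big(\nabla c_i(x+\theta b_j)-\nabla c_i(x)\big)/\theta ,
\]
which is within $\theta/2$ of $\nabla^2c_i(x)b_j$. Define $H_ib_j$ to be $g_{ij}$ with its coordinate along $b_l$ replaced by $b_j^TH_ib_l$ for each $l<j$, and answer the product by linearity.

After any $j\le J$ such steps, the answers are those of symmetric matrices $H_i$: complete them by the true Hessians on the block orthogonal to $b_1,\dots,b_j$. In an orthonormal basis extending $b_1,\dots,b_j$, each coordinate of an error $g_{il}-\nabla^2c_i(x)b_l$ occurs at most twice in $H_i-\nabla^2c_i(x)$. This difference thus has Frobenius norm at most $\theta\sqrt J=r/p$, and the matrices are admissible. The pass is deterministic, so it coincides with an exact pass for these matrices. In particular it ends before $J$ products are used. This proves (i) and (ii).

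It remains to count arithmetic operations for fixed $p$, exact Hessians and the parameters of (i). Then $K=O(\log(1/\epsilon))$, and all subspaces have polylogarithmic dimension. The work on vectors of length $n$ is therefore $\tilde O(n)$ per product. The other computations do not involve $n$. \textsc{Step} takes $\epsilon^{-O(1)}$ operations by Theorem \ref{thm:step}. The linear program \eqref{eq:lp} has $O(K)$ variables and constraints, so even enumerating its bases takes $\epsilon^{-O(1)}$ operations. By Lemma \ref{lem:pot}(i), the density of $\pi$ is at most $e^\ell=\epsilon^{-O(1)}$, so the eigenvalues of its covariance are at least $\epsilon^{O(1)}$. Since $D$ has Lipschitz constant $O(1)$, Riemann sums on a grid of mesh $\epsilon^{O(1)}$ in $\Lambda$ yield a frame.
\end{proof}

Under the Mangasarian--Fromovitz constraint qualification (MFCQ), the same output is an approximate KKT point.

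\begin{cor}\label{cor:kkt}
In addition to the hypotheses of Theorem \ref{thm:main}, suppose that for some $\kappa\ge4\epsilon$,
\begin{equation}\label{eq:mfcq}
\Big\|\sum_{i=1}^m\mu_i\nabla h_i(x)\Big\|+\sum_{i\in\mathcal I}\mu_i|h_i(x)|\ge\kappa\norm{\mu}_1
\end{equation}
whenever $x\in\mathcal L$, $v(h(x))\le\kappa$ and $\mu_i\ge0$ for $i\in\mathcal I$. Then the returned multiplier has $\lambda_0\ge\kappa/(2\kappa+2\phi)$. Hence $\lambda/\lambda_0$ satisfies the three inequalities in \eqref{eq:FJ} with $2(1+\phi/\kappa)\epsilon$ in place of $\epsilon$.
\end{cor}
\begin{proof}
Apply \eqref{eq:mfcq} to $\mu=(\lambda_1,\dots,\lambda_m)$. By \eqref{eq:FJ}, $\kappa(1-\lambda_0)\le2\epsilon+\phi\lambda_0\le\kappa/2+\phi\lambda_0$.
\end{proof}

If $\mathcal L$ is bounded and the MFCQ holds at its feasible points, then \eqref{eq:mfcq} holds for some $\kappa>0$ by compactness. The algorithm does not need to know $\kappa$. Exact feasibility can also be obtained when $\mathcal E=\emptyset$ and $h_i(x_0)\le-\epsilon$ for all $i$. Applied to the constraints $h_i+\epsilon\le0$, with $\phi+1$ in place of $\phi$, Theorem \ref{thm:main} gives a feasible $2\epsilon$-Fritz John point.

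We now compare Theorem \ref{thm:main} with earlier results. For fixed $m$, it lowers the exponent $2$ of \cite{CGT} to $7/4$. The price is the Lipschitz condition on the Hessians, as in the unconstrained case. The accelerated methods in \cite{OW,CB} use the special geometry of an orthant or a manifold, whereas our feasible region may have cusps, crossings or isolated points. The preprint \cite{LUR} applies unconstrained methods, including that of \cite{LiLin}, to local functions built from an inequality-constrained problem. We have not checked its hypotheses against ours, and we claim no priority for the exponent $7/4$ in the cases that it covers. The content of Theorem \ref{thm:main} is that the rate holds for equalities and inequalities together, with no constraint qualification and with constants that involve no measure of regularity.

The preprint \cite{barrier} gives an $\Omega(\epsilon^{-2})$ lower bound for constrained problems in spite of higher-order smoothness. It concerns a convex term that is handled through its proximal map. Our model is different: there are few constraint functions, they are smooth, and \eqref{eq:FJ} allows an error $\epsilon$ in feasibility and complementarity.

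Finally, suppose that all functions are quadratic, with $N\ge n$ nonzero coefficients, and that $m$ and $\phi$ are fixed. Under its hypotheses, Theorem \ref{thm:main} gives the running time $\tilde O(N\epsilon^{-7/4})+\epsilon^{-O(1)}$, which is linear in $N$. This does not supersede \cite{JL,WK} for the regular GTRS, where a global solution is found faster.

\section{Conclusion}\label{sec:con}
Under Assumption \ref{asmp} and from a nearly feasible start, approximate Fritz John points for any fixed number of nonconvex constraints can be found at the unconstrained rate $\tilde O(\epsilon^{-7/4})$. The S-lemma is not needed for this, because the part of a semidefinite solution that cannot be rounded has bounded rank and can be carried along. The result is theoretical: the constants and the powers of the logarithm are large, and the auxiliary computations are done by crude methods. We leave open whether the bound $\tilde O(\epsilon^{-7/4})$ holds with a polynomial dependence on $m$, and whether it persists when positive multipliers are allowed only on exactly active inequalities.

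\end{document}
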